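\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\rea}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}[theorem]{\textbf{Lemma}}

\begin{document}

\title{A short proof of LMI conditions for consensus \\ with non-periodic sampled-data exchange \\ and uncertain network topology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns second-order agents on an undirected connected graph that exchange samples of their state at non-periodic instants with bounded gaps. Zareh, Dimarogonas, Franceschelli, Johansson and Seatzu showed that four linear matrix inequalities (LMIs) imply asymptotic stability of the disagreement modes of a PD-type protocol. We give a short proof of this theorem under its original hypotheses. The LMIs are evaluated at two different times, added, and integrated over a triangle. The proof needs no Lyapunov--Krasovskii functional, no Jensen inequality and no interpolation in the delay. Consensus follows. The further claim that the agents come to rest is false without a condition on the sampling: we give the exact condition and a counterexample.
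\end{abstract}

\section{Introduction}

A multi-agent system (MAS) reaches consensus when its agents come to agree on their states by communicating only with their neighbors. A typical task is the rendezvous of mobile robots \cite{survey}. A robot can measure its own position and velocity continuously, but it hears from its neighbors at discrete and possibly irregular instants. One therefore wants stability conditions that involve only an upper bound $\bar\tau$ on the time between messages.

Hetel \emph{et al.} \cite{hetel} survey conditions of this kind. Fridman \emph{et al.} \cite{fsr} treated the age $\tau(t)=t-t_k$ of the latest sample as a delay. Naghshtabrizi \emph{et al.} \cite{nht} and Fridman \cite{fridman} improved the bounds with functionals that depend on $\tau(t)$, such as Fridman's
\begin{equation}\label{LKF}
y^T(t)Py(t)+(\bar\tau-\tau(t))\int_{t_k}^{t}\dot y^T(s)R\dot y(s)\,ds .
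\end{equation}
Seuret \cite{seuret} used looped functionals to show that $y^TPy$ decreases from one sample to the next. Zareh \emph{et al.} applied these methods to a PD-type consensus protocol, first for a graph with known spectrum \cite{etfa}, and then for a graph of which only a bound on the second eigenvalue is known \cite{source}. The main theorem of the latter paper \cite[Theorem~3]{source} states that four LMIs imply stability of all the disagreement modes. These are the two LMIs of \cite[Proposition~1]{fridman}, restated in \cite[Proposition~2]{berberich}, imposed at both ends of the eigenvalue range.

The simplest earlier proof known to us is Fridman's, which \cite{source} follows. It differentiates \eqref{LKF}, introduces the mean of $\dot y$ over $[t_k,t]$ as an extra variable, and applies Jensen's inequality. It then adds the descriptor identity and writes the resulting $\tau$-dependent quadratic form as a convex combination of its values at $\tau=0$ and $\tau=\bar\tau$. A stability argument for time-dependent functionals completes the proof.

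In this paper we prove the same theorem by \emph{adding} the two LMIs, one evaluated at a time $s$ and the other at a later time $t$. The matrix $R$ drops out pointwise, so no functional is needed to account for it. Up to a positive factor, the integral of the remaining expression over $s\le t$ is exactly the increment of $y^TPy$. From the earlier proof we retain only the descriptor identity and the fact that the LMIs are affine in the eigenvalue.

Some ingredients are familiar. The aim of comparing values of $y^TPy$ across a sampling interval is that of \cite{seuret}. Cross terms containing $\dot y(s)$ are estimated pointwise in $s$ in many functional-based proofs, including that of \cite{etfa}. Symmetrizing an integral over a triangle is a classical device, used for instance to prove Opial's inequality \cite{pederson}. Our contribution is the two-time pairing of the LMIs, which replaces the functional.

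We also prove the consequence for the network. Here one claim of \cite{source} has to be corrected. Its Theorem~4 asserts that the agents agree and also come to rest. Agreement holds as stated, but the agents may move together forever if the sampling intervals shrink to zero. We determine exactly for which sampling sequences they stop.

Section~\ref{sec:not} fixes the notation and Section~\ref{sec:prob} describes the model. Section~\ref{sec:conv} proves the main theorem and derives consensus. Section~\ref{sec:ex} contains the counterexample, and Section~\ref{sec:end} concludes.

\section{Notation and Preliminaries}\label{sec:not}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm and $\vec 1$ for the all-ones vector. Matrix inequalities refer to real symmetric matrices, and $*$ stands for a block determined by symmetry.

Let $\mathcal G$ be an undirected connected graph on $n\ge2$ nodes, with adjacency matrix $A_d$. Node $i$ has neighbor set $\mathcal N_i$ and degree $\delta_i$. Put $\Delta=\diag(\delta_1,\dots,\delta_n)$. The \emph{weighted adjacency matrix} is $W_d=\Delta^{-1}A_d$. We need one standard fact.

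\begin{lemma}\label{lem:graph}
There is a real invertible matrix $T$ with first column $\vec1$ such that $T^{-1}W_dT=\diag(\lambda_1,\dots,\lambda_n)$, where $1=\lambda_1\ge\lambda_2\ge\dots\ge\lambda_n\ge-1$.
\end{lemma}

\emph{Proof:} The matrix $W_d$ is similar to the symmetric matrix $\Delta^{-1/2}A_d\Delta^{-1/2}$, so it has a real basis of eigenvectors. Its entries are nonnegative and its rows sum to one. Hence $W_d\vec1=\vec1$, and no eigenvalue exceeds one in modulus. \hfill$\square$

\section{Problem Statement}\label{sec:prob}

Messages are exchanged at instants $t_0<t_1<\cdots$ satisfying
\begin{equation}\label{sampling}
0<h_k:=t_{k+1}-t_k\le\bar\tau,\qquad t_k\to\infty .
\end{equation}
If the instants are random, our arguments apply to each realization. For $t\in[t_k,t_{k+1})$, the position $x_i$ and velocity $v_i$ of agent $i$ obey the protocol of \cite{etfa,source}:
\begin{equation}\label{mas}
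\begin{aligned}
\dot x_i(t)&=v_i(t),\\
\dot v_i(t)&=\frac1{\delta_i}\sum_{j\in\mathcal N_i}\big(k_px_j(t_k)+k_dv_j(t_k)\big)\\
&\qquad-k_px_i(t)-k_dv_i(t).
\end{aligned}
\end{equation}
Solutions are continuous, and they are smooth on each sampling interval. Derivatives at the ends of an interval are one-sided.

As in \cite{source}, the MAS reaches \emph{consensus} if $x_i(t)-x_j(t)\to0$ and $v_i(t)-v_j(t)\to0$ for all $i,j$. We say that it \emph{comes to rest} if, in addition, $x(t)\to\gamma\vec1$ for some $\gamma\in\rea$ and $v(t)\to0$.

The goal is to certify consensus from the gains $k_p,k_d$, the bound $\bar\tau$, and a number $\bar\lambda\in[-1,1)$ such that $\lambda_2\le\bar\lambda$.

\section{Convergence properties}\label{sec:conv}

We first split the dynamics into modes and prove the main theorem. We then return to the agents.

\subsection{Stability analysis}

Following \cite{etfa,source}, put $x=Tz$ and $y_i=[z_i\ \ \dot z_i]^T$. By Lemma~\ref{lem:graph}, eq.~\eqref{mas} decouples, and the mode $y=y_i$ satisfies
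\begin{equation}\label{mode}
\dot y(t)=Ay(t)+\lambda By(t_k),\qquad t\in[t_k,t_{k+1}),
\end{equation}
with $\lambda=\lambda_i$ and
\[
A=\begin{bmatrix}0&1\\-k_p&-k_d\end{bmatrix},\qquad
B=\begin{bmatrix}0&0\\k_p&k_d\end{bmatrix}.
\]
Given $2\times2$ matrices $P,Q_1,Q_2$, write $Q=[Q_1\ \ Q_2]$, $\Gamma=A+\lambda B$ and
\[
S(\lambda)=\begin{bmatrix}
Q_1^T\Gamma+\Gamma^TQ_1&P-Q_1^T+\Gamma^TQ_2\\
{*}&-Q_2-Q_2^T
\end{bmatrix}.
\]

The next statement is \cite[Theorem~3]{source}. The matrices $M_1,M_2,M_3,M_4$ of that paper are, in this order, $M(-1)$, $M(\bar\lambda)$, $N(-1)$, $N(\bar\lambda)$ below.

\begin{theorem}\label{thm:main}
Suppose that there are matrices $P>0$, $R>0$, $Q_1$, $Q_2$ such that, for both $\lambda=-1$ and $\lambda=\bar\lambda$,
\begin{align}
M(\lambda)&:=S(\lambda)+\begin{bmatrix}0&0\\0&\bar\tau R\end{bmatrix}<0,\label{LM}\\
N(\lambda)&:=\begin{bmatrix}S(\lambda)&-\bar\tau\lambda Q^TB\\ {*}&-\bar\tau R\end{bmatrix}<0.\label{LN}
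\end{align}
Then \eqref{mode} is asymptotically stable for every $\lambda\in[-1,\bar\lambda]$ and every sampling sequence satisfying \eqref{sampling}.
\end{theorem}

\emph{Proof:} Since $M$ and $N$ are affine in $\lambda$, there is $\varepsilon>0$ such that both are at most $-\varepsilon I$ on all of $[-1,\bar\lambda]$. Along a solution of \eqref{mode}, put
\[
V=y^TPy,\qquad \eta=\begin{bmatrix}y\\ \dot y\end{bmatrix},\qquad q=\eta^TS(\lambda)\eta .
\]
Shift time so that $t_k=0$, and fix $h\in(0,h_k]$. Multiplying out gives $q=\dot V+2\eta^TQ^T(\Gamma y-\dot y)$, and \eqref{mode} gives $\Gamma y(t)-\dot y(t)=\lambda B\int_0^t\dot y(s)\,ds$. Thus, with $b(t,s)=2\lambda\,\eta^T(t)Q^TB\dot y(s)$,
\begin{equation}\label{identity}
\dot V(t)=q(t)-\int_0^t b(t,s)\,ds,\qquad 0\le t\le h .
\end{equation}

Let $0\le s\le t\le h$. Evaluate the quadratic form of $M$ at $\eta(s)$, and that of $N$ at the vector $\big(\eta(t),\,(h/\bar\tau)\dot y(s)\big)$:
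\begin{align*}
q(s)+\bar\tau\,\dot y^T(s)R\dot y(s)&\le-\varepsilon|\eta(s)|^2,\\
q(t)-h\,b(t,s)-\frac{h^2}{\bar\tau}\,\dot y^T(s)R\dot y(s)&\le-\varepsilon|\eta(t)|^2 .
\end{align*}
Add the two lines. Since $h\le\bar\tau$, the terms in $R$ have a nonnegative sum, so
\begin{equation}\label{pair}
q(s)+q(t)-h\,b(t,s)\le-\varepsilon\big(|\eta(s)|^2+|\eta(t)|^2\big).
\end{equation}

Integrate \eqref{pair} over the triangle $0\le s\le t\le h$ and divide by $h$. By symmetry, any expression $f(s)+f(t)$ has integral $h\int_0^hf$ over this triangle. By \eqref{identity}, the left side therefore becomes $\int_0^h\dot V$, and
\begin{equation}\label{step}
V(h)-V(0)\le-\varepsilon\int_0^h|\eta|^2 .
\end{equation}

Return to the original time and sum over consecutive sampling intervals, the last of which may be incomplete:
\[
V(t)+\varepsilon\int_{t_0}^t|\eta|^2\le V(t_0)\qquad\text{for all }t\ge t_0 .
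\]
As $P>0$, this proves stability. It also shows that $V$ and $\dot V$ are integrable on $[t_0,\infty)$, because both are at most $\|P\|\,|\eta|^2$ in absolute value. Hence $V$ has a limit, and this limit is zero. \hfill$\square$

\medskip
\emph{Remark:} The exponential decay known from \cite{fridman} also follows from \eqref{step}. Indeed,
\[
hV(h)=\int_0^h(V+t\dot V)\,dt\le(1+\bar\tau)\|P\|\int_0^h|\eta|^2 ,
\]
so $(1+ch)V(h)\le V(0)$ with $c=\varepsilon/((1+\bar\tau)\|P\|)$. Put $\alpha=c/(1+c\bar\tau)$. Since $\ln(1+ch)\ge\alpha h$ on $[0,\bar\tau]$, we get $V(t)\le e^{-\alpha(t-t_0)}V(t_0)$, uniformly in $\lambda$ and in the sampling sequence. Neither this estimate nor the proof above uses the size or the special form of $A$ and $B$.

\subsection{Consensus among agents}

Theorem~\ref{thm:main} controls the differences between agents. Their common motion is the mode with $\lambda_1=1$. To describe it, let $\phi$ solve
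\begin{equation}\label{phi}
\ddot\phi+k_d\dot\phi+k_p\phi=0,\qquad\phi(0)=1,\quad\dot\phi(0)=0,
\end{equation}
and put $\pi_k=\prod_{j<k}\phi(h_j)$, with $\pi_0=1$. The following is the corrected form of \cite[Theorem~4]{source}. The product formulas in its proof go back to \cite{etfa}.

\begin{theorem}\label{thm:cons}
Consider the MAS \eqref{mas} with a sampling sequence satisfying \eqref{sampling}. Assume that $\lambda_2\le\bar\lambda$ and that the LMIs of Theorem~\ref{thm:main} hold.
\begin{enumerate}
\item[(i)] The MAS reaches consensus from every initial state.
\item[(ii)] It comes to rest from every initial state if and only if
\begin{equation}\label{rest}
\pi_k\to0\quad\text{and}\quad\sum_{k\ge0}\pi_k\int_0^{h_k}\!\phi\ \ \text{converges}.
\end{equation}
\item[(iii)] Condition \eqref{rest} holds if, for some $d>0$, the set $\{k:h_k\ge d\}$ has positive lower density. In particular, it holds if $\inf_kh_k>0$, and it holds almost surely if the $h_k$ are independent and identically distributed.
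\end{enumerate}
\end{theorem}

\emph{Proof:} (i) By Theorem~\ref{thm:main}, $y_i\to0$ for $i\ge2$. The first column of $T$ is $\vec1$, so $x-z_1\vec1\to0$ and $v-\dot z_1\vec1\to0$.

(ii) Evaluating the form of $M(-1)$ at $(y,(A-B)y)$ gives $y^TP(A-B)y<0$ for $y\ne0$. Thus $A-B$ is Hurwitz. Its characteristic polynomial is $s^2+2k_ds+2k_p$, so $k_p,k_d>0$. By \eqref{phi},
\[
k_p\phi(s)^2+\dot\phi(s)^2=k_p-2k_d\int_0^s\dot\phi^2 .
\]
Since $\ddot\phi(0)\neq0$, it follows that $|\phi(s)|<1$ for all $s>0$.

On $[t_k,t_{k+1})$ the velocity $w=\dot z_1$ satisfies
\[
\dot w=-k_p\big(z_1-z_1(t_k)\big)-k_d\big(w-w(t_k)\big).
\]
Hence $\dot w(t_k^+)=0$, and differentiation shows that $w$ solves the differential equation in \eqref{phi}. By induction on $k$,
\begin{align}
w(t_k+s)&=w(t_0)\,\pi_k\,\phi(s),\qquad 0\le s\le h_k,\label{vel}\\
z_1(t_k)&=z_1(t_0)+w(t_0)\sum_{j<k}\pi_j\int_0^{h_j}\phi .\notag
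\end{align}
Taking $w(t_0)\ne0$ shows that \eqref{rest} is necessary. It is also sufficient, because on $[t_k,t_{k+1}]$ we have $|w|\le|w(t_0)\pi_k|$ and $|z_1-z_1(t_k)|\le\bar\tau|w(t_0)\pi_k|$.

(iii) All factors of $\pi_k$ have modulus less than one. Those with $h_j\ge d$ have modulus at most $\max_{[d,\bar\tau]}|\phi|<1$. So $\pi_k$ decays geometrically, which gives \eqref{rest}. In the random case, choose $d>0$ with $\Pr(h_0\ge d)>0$ and apply the strong law of large numbers. \hfill$\square$

\section{Numerical example}\label{sec:ex}

This example, which can be checked by hand, shows that the LMIs and \eqref{sampling} do not force the MAS to come to rest. Take two agents joined by an edge, so that $\lambda_2=-1$. Let $k_p=k_d=1$, $\bar\lambda=-1$, $\bar\tau=1/3$, and
\[
P=\begin{bmatrix}8&3\\3&5\end{bmatrix},\quad
Q_1=\begin{bmatrix}8&4\\1&3\end{bmatrix},\quad Q_2=I,\quad R=3I .
\]
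Then $S(-1)=\diag(-4I,-2I)$ and $M(-1)=\diag(-4I,-I)$. The Schur complement of $S(-1)$ in $N(-1)$ is $-I+\frac13\vec1\,\vec1^{\,T}$, whose eigenvalues are $-1$ and $-1/3$. Thus the LMIs hold.

Choose $h_k=1/(k+4)$, so that $0<h_k<\bar\tau$ and $t_k\to\infty$. Start both agents at position $0$ with velocity $1$. Their velocities are then both given by \eqref{vel}, with $w(t_0)=1$. From $(e^s\dot\phi)'=-e^s\phi\ge-e^s$ we get $\dot\phi(s)\ge e^{-s}-1\ge-s$, and so $\phi(s)\ge1-s^2/2$. Therefore, for all $t\ge t_0$,
\[
v_i(t)\ge\prod_{k\ge0}\Big(1-\frac{h_k^2}{2}\Big)\ge1-\frac12\sum_{m\ge4}\frac1{m^2}\ge\frac56 .
\]
The agents agree at all times, but their common position tends to infinity.

Hence Lemma~2 and Theorem~4 of \cite{source} need an additional hypothesis, such as those in Theorem~\ref{thm:cons}(iii). The gap lies in the proof of \cite[Lemma~2]{etfa}, which takes an infinite product of factors of modulus less than one to be zero. The main theorem of \cite{source}, our Theorem~\ref{thm:main}, is unaffected.

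\section{Conclusions and future work}\label{sec:end}

We proved the stability theorem of \cite{source}, under its original hypotheses, by integrating the single pointwise inequality \eqref{pair}. When the LMIs hold and $\lambda_2\le\bar\lambda$, consensus follows for every sampling sequence satisfying \eqref{sampling}. The agents come to rest from every initial state exactly when \eqref{rest} holds as well.

It would be interesting to know whether the less conservative LMIs obtained from richer functionals \cite{fridman,seuret} admit equally short two-time proofs.

\end{document}
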